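# A Short Proof of the Lugosi–Nobel Bound for Model Selection with Empirical Complexities

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62G05. Secondary 62H30, 60E15.

*Key words and phrases.* Complexity regularization, empirical cover, oracle inequality, Kraft inequality, sample splitting.

## Abstract

From $n$ independent copies of a pair $(X,Y)$, a prediction rule is to be chosen from one of the model classes $\mathcal F_1,\mathcal F_2,\ldots$. Lugosi and Nobel proposed covering each class on one half of the data and minimizing a penalized empirical risk on the other half. Their main theorem bounds the risk of this estimate in terms of the distribution-dependent balanced covering radii of the classes.

We give a short proof of that theorem, for the same estimate and under the same assumptions. The definition of the balanced radius says that a certain Kraft sum has mean at most one. Both the radius chosen by the estimate and the discrepancy between the two halves of the data are controlled linearly by this sum. The only result quoted is Hoeffding's inequality.

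The constants $13.66$ and $5.2$ of the original bound become $4$ and $\sqrt2$. As a consequence, the estimate attains the full-sample benchmark that motivated it, up to the term $\sqrt{2\log k/n}$.

## 1 Introduction

Consider a random pair $Z=(X,Y)\in\mathcal R^d\times\mathcal R$ and a loss function $\ell:\mathcal R\times\mathcal R\to[0,\infty)$. A prediction rule is a measurable map $f:\mathcal R^d\to\mathcal R$. Its risk, and the least risk of any rule, are

$$L(f)=\mathbf E\,\ell(f(X),Y)\qquad\text{and}\qquad L^*=\inf_f L(f).$$

The distribution of $Z$ is unknown. One observes independent copies $Z_1^n=Z_1,\ldots,Z_n$ of $Z$ and looks for a rule whose risk is near $L^*$.

### 1.1 Covering radii of a model class

The difficulty of estimation within a class of rules can be measured by covering the associated family $\mathcal H$ of error functions $h(x,y)=\ell(f(x),y)$.

**Definition.** A set $\mathcal G\subseteq\mathcal H$ is an *$r$-cover* of $\mathcal H$ on $Z_1^m$ if each $h\in\mathcal H$ satisfies $m^{-1}\sum_{i=1}^m|h(Z_i)-g(Z_i)|\le r$ for some $g\in\mathcal G$. The least size of such a set is written $N(Z_1^m,r,\mathcal H)$. The *balanced covering radius* of $\mathcal H$ and its empirical version are

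$$\bar r_m=\inf\left\{r>0:\ r\ge\sqrt{\frac{8\log \mathbf E N(Z_1^m,r/2,\mathcal H)}{m}}\right\}\vee\sqrt{\frac8m},\tag{1}$$

$$\hat r_m=\inf\left\{r>0:\ r\ge\sqrt{\frac{8\log N(Z_1^m,r/2,\mathcal H)}{m}}\right\}\vee\sqrt{\frac8m}.\tag{2}$$

For favorable distributions, $\bar r_m$ can be far smaller than any distribution-free measure of complexity.

### 1.2 Model selection with empirical complexities

Penalized empirical risk is a standard means of choosing among several classes. Barron and Cover (1991), and Barron, Birgé and Massart (1999), analyzed penalties that are fixed in advance and satisfy a summability condition of Kraft type. Buescher and Kumar (1996) introduced estimates built on empirical covers.

Lugosi and Nobel (1999) let the data determine the covers, their radii and the penalties. They called the result the AMSEC estimate, denoted here by $g_n$. Write $\bar r_m^{(k)}$ for the balanced radius of the $k$th class and $L_k^*=\inf_{f\in\mathcal F_k}L(f)$. Their stated goal was an excess risk close to

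$$\inf_{k\ge1}\left[8\,\bar r_n^{(k)}+(L_k^*-L^*)\right],\tag{3}$$

and their main result, Theorem 1 of that paper, is

$$\mathbf EL(g_n)-L^*\le\inf_{k\ge1}\left[13.66\,\bar r_{n/2}^{(k)}+5.2\sqrt{\frac{\log k}{n}}+(L_k^*-L^*)\right].\tag{4}$$

Other data-dependent penalties were later studied by Koltchinskii (2001), Bartlett, Boucheron and Lugosi (2002), and Lugosi and Wegkamp (2004). Empirical covers and data splitting reappear in Rakhlin, Sridharan and Tsybakov (2017). These papers concern different estimates, and we know of no proof of (4) other than the original one.

### 1.3 Summary

Section 2 gives the assumptions and defines the estimate. Section 3 states a sharpened form of (4), deduces a bound of the form (3), and compares the argument with earlier ones. The proofs are in Section 4.

## 2 The AMSEC Estimate

### 2.1 Preliminaries and assumptions

The setting is that of Lugosi and Nobel. The classes $\mathcal F_1,\mathcal F_2,\ldots$ are fixed and not necessarily nested, and

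$$\mathcal H_k=\{(x,y)\mapsto\ell(f(x),y):f\in\mathcal F_k\}.$$

Two conditions are imposed for every $k$.

**(A1)** Each $h\in\mathcal H_k$ satisfies $h(Z)\le1$ with probability one.

**(A2)** There is a countable subfamily of $\mathcal H_k$ such that every $h\in\mathcal H_k$ is the pointwise limit of a sequence from it.

By (A2), the suprema over $\mathcal H_k$ that appear below are measurable. Moreover, after one null set is discarded, all error functions take values in $[0,1]$. The cube $[0,1]^m$ is totally bounded, so all covering numbers and radii are finite. As in the original paper, covering numbers and the choices made in defining the estimate are understood to be measurable.

Take $n=2m$ to be even; odd $n$ is treated in Remark 1. Put

$$Ph=\mathbf Eh(Z),\qquad P_mh=\frac1m\sum_{i=1}^mh(Z_i),\qquad P_m'h=\frac1m\sum_{i=1}^mh(Z_{m+i}).$$

### 2.2 Description of the estimate

**Step 1.** For each $j\ge1$, use the first half of the data to compute the radius $\hat r_m^{(j)}$ of $\mathcal H_j$ given by (2). From the same half, choose any smallest $\hat r_m^{(j)}$-cover $\widehat{\mathcal H}_j$ of $\mathcal H_j$ on $Z_1^m$. The empirical complexity of the $j$th class is

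$$\widehat C_j=\sqrt{\frac{\log|\widehat{\mathcal H}_j|+2\log j}{n}}.$$

**Step 2.** Let $\hat h_j$ minimize $P_m'h$ over $h\in\widehat{\mathcal H}_j$.

**Step 3.** Let $J$ minimize $P_m'\hat h_j+\widehat C_j$ over $j\ge1$. A minimizer exists because $\widehat C_j\to\infty$. The estimate $g_n$ is a rule in $\mathcal F_J$ whose error function is $\hat h_J$, so that $L(g_n)=P\hat h_J$.

## 3 Performance of the Estimate

**Theorem 1.** *Under (A1) and (A2), for every even $n$,*

$$\mathbf EL(g_n)-L^*\le\inf_{k\ge1}\left[4\,\bar r_{n/2}^{(k)}+\sqrt{\frac{2\log k}{n}}+(L_k^*-L^*)\right].$$

**Remark 1.** Theorem 1 implies (4). For odd $n\ge3$ the estimate discards the last observation, and $n/2$ is read as $(n-1)/2$. Since $2/(n-1)\le3/n$, the bound (4) follows in that case as well.

The smaller constant leaves room to pass from half of the sample to the whole sample. This yields the benchmark (3), apart from the term in $\log k$.

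**Corollary 1.** *Under the same conditions,*

$$\mathbf EL(g_n)-L^*\le\inf_{k\ge1}\left[8\,\bar r_n^{(k)}+\sqrt{\frac{2\log k}{n}}+(L_k^*-L^*)\right].$$

### 3.1 Discussion

The original proof of (4) uses three lemmas, which together establish and integrate four tail bounds. These concern:

1. the optimism of the selected rule;
2. the empirical risk of the best rule in a cover, which is handled through a second moment;
3. the uniform deviation over $\mathcal H_k$, which is handled through a quoted empirical process inequality of Pollard;
4. the excess of $\hat r_m^{(k)}$ over $\bar r_m^{(k)}$, which is handled through an exponential Markov bound.

The proof below keeps only the first of these, in the form of Lemma 1. That lemma bounds a maximum with penalties $c_a$ in terms of the Kraft sum $\sum_a e^{-nc_a^2}$. The second bound is not needed, because the estimate is compared with a nonrandom rule.

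The third and fourth are removed by a single observation. Give each member of a smallest $r/2$-cover of $\mathcal H_k$ the constant penalty $r/4$. The resulting Kraft sum is

$$V=N(Z_1^m,r/2,\mathcal H_k)\,e^{-nr^2/16},$$

and the inequality inside the braces in (1) says precisely that $\mathbf EV\le1$. After symmetrization, Lemma 1 controls the discrepancy between the two halves by a linear function of $V$. In addition, $\hat r_m^{(k)}\le r(1+V/4)$ for every sample, provided $r\ge\sqrt{8/m}$. Linearity of expectation then finishes the proof. There is no need for a second maximal inequality, such as the finite class lemma of Massart (2000), or for any analysis of the fluctuations of the empirical radius.

This use of $V$ is the contribution of the present note. The other ingredients are known.

- Lemma 1 is the usual weighted union bound, written in expectation. Bounding a maximum by a sum of positive parts is a device of Lai and Robbins (1976).
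- The comparison with a nonrandom rule follows Bartlett, Boucheron and Lugosi (2002), and Lemma 2.1 of Lugosi and Wegkamp (2004). Those results deal with the selection step, and leave the quality and the radius of the covers to be bounded. The quantity $D$ below is the maximal discrepancy of the former paper.
- Symmetrization followed by passage to a cover goes back to Vapnik and Chervonenkis (1971); see also Pollard (1984).
- Bounding the penalty by the empirical radius is a step of Lugosi and Nobel. It is proved again in (9), with $1/4$ in place of their $1/2$.

## 4 Proofs

Recall that $n=2m$. Call $\xi$ a *centered average* if it is the average of $m$ independent random variables of mean zero, each confined to an interval of length one. Hoeffding's (1963) inequality states that such a variable satisfies $\mathbf P\{\xi>t\}\le e^{-2mt^2}=e^{-nt^2}$ for all $t\ge0$.

**Lemma 1.** *For any countable family of centered averages $\xi_a$ and any numbers $c_a\ge0$,*

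$$\mathbf E\sup_a\,(\xi_a-c_a)_+\le\frac1{\sqrt n}\sum_ae^{-nc_a^2}.$$

**Proof.** The supremum is at most the sum, and for each $a$,

$$\mathbf E(\xi_a-c_a)_+=\int_0^\infty\mathbf P\{\xi_a>c_a+t\}\,dt\le e^{-nc_a^2}\int_0^\infty e^{-nt^2}dt=e^{-nc_a^2}\sqrt{\frac{\pi}{4n}}.\qquad\square$$

**Proof of Theorem 1.** Fix an index $k$, a function $h_0\in\mathcal H_k$ and a number $r>\bar r_m^{(k)}$. Write

$$\hat r=\hat r_m^{(k)},\qquad N(s)=N(Z_1^m,s,\mathcal H_k),\qquad V=N(r/2)\,e^{-nr^2/16}.$$

Since $N(\cdot)$ is nonincreasing, each of the sets in (1) and (2) contains every number above its infimum. In particular,

$$\mathbf EV\le1\qquad\text{and}\qquad\frac1{\sqrt n}\le\frac r4.\tag{5}$$

Define

$$W=\sup_{j\ge1}\,\max_{h\in\widehat{\mathcal H}_j}\big(Ph-P_m'h-\widehat C_j\big)_+,\qquad D=\sup_{h\in\mathcal H_k}\big(P_m'h-P_mh\big).$$

The cover $\widehat{\mathcal H}_k$ contains a function $\tilde h$ with $P_m\tilde h\le P_mh_0+\hat r$. By Steps 2 and 3,

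$$L(g_n)\ \le\ W+P_m'\hat h_J+\widehat C_J\ \le\ W+P_m'\tilde h+\widehat C_k\ \le\ P_mh_0+W+D+\hat r+\widehat C_k.\tag{6}$$

The first term on the right has mean $Ph_0$. We bound the others in turn.

*The term $W$.* Given $Z_1^m$, the covers are fixed and each $Ph-P_m'h$ is a centered average. Since $|\widehat{\mathcal H}_j|\,e^{-n\widehat C_j^2}=j^{-2}$, Lemma 1 and (5) give

$$\mathbf EW\le\frac1{\sqrt n}\sum_{j\ge1}\frac1{j^2}\le\frac{\pi^2}{24}\,r.\tag{7}$$

*The term $D$.* Let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs, independent of the data, and put $R(h)=m^{-1}\sum_{i=1}^m\sigma_i\big(h(Z_i)-\tfrac12\big)$. Exchanging $Z_i$ with $Z_{m+i}$ for any set of indices $i$ preserves the law of the data. Hence

$$\mathbf ED=\mathbf E\sup_{h\in\mathcal H_k}\frac1m\sum_{i=1}^m\sigma_i\Big[\big(h(Z_{m+i})-\tfrac12\big)-\big(h(Z_i)-\tfrac12\big)\Big]\le2\,\mathbf E\sup_{h\in\mathcal H_k}R(h).$$

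Given $Z_1^m$, each $R(h)$ is a centered average. It changes by at most $r/2$ when $h$ is replaced by the nearest member of a smallest $r/2$-cover. Applying Lemma 1 to that cover, with every $c_a$ equal to $r/4$, we obtain

$$\mathbf ED\le2\,\mathbf E\left[\frac r2+\frac r4+\frac V{\sqrt n}\right]\le2r,\tag{8}$$

where the last step uses (5).

*The terms $\hat r$ and $\widehat C_k$.* A number $s>0$ lies in the set in (2) exactly when $N(s/2)\le e^{ns^2/16}$. Take $s=r(1+V/4)$. As $V\le e^{V/2}$ and $nr^2/16\ge1$,

$$N(s/2)\le N(r/2)=Ve^{nr^2/16}\le e^{(1+V/2)\,nr^2/16}\le e^{ns^2/16}.$$

Also $s\ge r\ge\sqrt{8/m}$. Therefore $\hat r\le r(1+V/4)$, and $\mathbf E\hat r\le5r/4$ by (5).

Next, for $\hat r<s\le2\hat r$ we have $|\widehat{\mathcal H}_k|=N(\hat r)\le N(s/2)\le e^{ns^2/16}$. Letting $s\downarrow\hat r$ and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives

$$\widehat C_k\le\frac{\hat r}4+\sqrt{\frac{2\log k}n},\qquad\text{so that}\qquad\mathbf E\big(\hat r+\widehat C_k\big)\le\frac{25}{16}\,r+\sqrt{\frac{2\log k}n}.\tag{9}$$

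Taking expectations in (6) and inserting (7), (8) and (9),

$$\mathbf EL(g_n)\le Ph_0+\left(\frac{\pi^2}{24}+2+\frac{25}{16}\right)r+\sqrt{\frac{2\log k}n}\le Ph_0+4r+\sqrt{\frac{2\log k}n}.$$

Let $r\downarrow\bar r_m^{(k)}$, take the infimum over $h_0\in\mathcal H_k$ and over $k$, and subtract $L^*$. $\square$

**Proof of Corollary 1.** Let $r>\bar r_n^{(k)}$. Every $r/2$-cover on $Z_1^n$ is an $r$-cover on $Z_1^m$, so

$$\mathbf EN(Z_1^m,r,\mathcal H_k)\le\mathbf EN(Z_1^n,r/2,\mathcal H_k)\le e^{nr^2/8}\le e^{m(2r)^2/8}.$$

Moreover $2r\ge2\sqrt{8/n}\ge\sqrt{8/m}$. Thus $\bar r_m^{(k)}\le2r$ by (1). It follows that $\bar r_{n/2}^{(k)}\le2\bar r_n^{(k)}$, and Theorem 1 gives the result. $\square$
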